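# The Price of Local Dissimilarity in Non-smooth Federated Optimization: Optimal Rounds and Invariant Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for FedProx on non-smooth problems are stated in terms of the Lipschitz constant of the local losses, which is itself a bound on local dissimilarity. We determine what it costs to give this bound up. Suppose that $M$ devices hold $\nu$-weakly convex risks whose average is $G$-Lipschitz with initial gap $\Delta\le G^2/\nu$. Let $H\in[G,\infty]$ bound the root mean square of the local subgradients. In high dimension, the optimal number of communication rounds for finding an $\epsilon$-stationary point is

$$\widetilde\Theta\Big(\frac{\nu\Delta}{\epsilon^3}\,\min\Big\{H,\ \sqrt M\,G,\ \frac{G^2}{\epsilon}\Big\}\Big).$$

The lower bound holds for arbitrary randomized protocols with unlimited local computation and messages of any polynomial length. In particular, the best guarantee that involves neither $H$ nor $M$ is $\Theta(\nu\Delta G^2/\epsilon^4)$, which the subgradient method attains without local training. An analogous law holds for convex problems. In contrast, when each sample loss is a maximum of a few smooth functions, as hinge and absolute losses are, we obtain $\widetilde O(\nu\Delta G/\epsilon^3)$ rounds with no dependence on $H$, $M$ or the dimension.

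**Key words.** Federated learning, FedProx, Local dissimilarity, Weakly convex optimization, Communication complexity, Pointer jumping

## 1 Introduction

In federated learning (FL), $M$ devices cooperate to solve

$$\min_{w\in\mathbb R^p}\ \bar R(w):=\frac1M\sum_{m=1}^M R^{(m)}(w),\tag{1.1}$$

where the risk $R^{(m)}$ is known only to device $m$. Communication is expensive, so methods such as FedAvg (McMahan et al., 2017) and FedProx (Li et al., 2020) do substantial local optimization between rounds. The local risks may be very different from one another. A basic question is whether local optimization can save rounds however different they are.

This paper answers that question for non-smooth problems.

### 1.1 Review of Non-smooth FedProx

In a round of FedProx, each participating device computes a proximal point of its own risk around the current model, and the server averages the results. The original analysis needed smoothness and a strong form of gradient similarity. Yuan and Li (2022) set out to remove both requirements. For $\nu$-weakly convex losses that are each $H$-Lipschitz, their Theorem 2 makes the gradient norm of the Moreau envelope at most $\epsilon$ within $O((\nu\Delta+H^2)^2/\epsilon^4)$ rounds. As their Remark 3 observes, the Lipschitz assumption still restricts heterogeneity, in the following sense.

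**Definition 1 ($(0,H)$-LGD).** The local risks have $(0,H)$-local gradient dissimilarity if $\frac1M\sum_m\|g_m\|^2\le H^2$ for all $w$ and all choices of $g_m\in\partial R^{(m)}(w)$.

**Open issues and motivation.** Call a guarantee *invariant* if it depends only on $\nu$, $\epsilon$, and the Lipschitz constant $G$ and initial gap $\Delta$ of $\bar R$. Three issues arise.

- **The gap between $H$ and $G$.** Let $R^{(m)}(w)=|\langle a_m,w\rangle-y_m|$, with isotropic features of norm $\sqrt p$. Then $H=\sqrt p$ while $G\le1$. FedProx is sensitive to such a gap. Take $R^{(1)}(w)=2|w+1|+aw$ and $R^{(2)}(w)=-aw$, and fix any finite step-size schedule. If $a$ is large enough, every step from $0$ moves away from the minimizer. *Is dependence on $H$ a defect of the algorithm or a feature of the problem?*
- **The value of local computation.** Averaging subgradients gives an invariant $O(\epsilon^{-4})$ bound. Accelerated smoothing gives $O(\epsilon^{-3})$, but with a constant that involves $H$ or the dimension. *Can any protocol be both invariant and faster than the subgradient method?*
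- **Structured losses.** The standard examples of non-smooth losses have only a few smooth pieces. *Does this structure change the answer?*

### 1.2 Our Contributions

**Main results for general losses.** The price of heterogeneity is the factor

$$\chi:=\min\Big\{\frac HG,\ \sqrt M,\ \frac G\epsilon\Big\}.\tag{1.2}$$

Theorems 1 and 3 show that the optimal number of rounds is $\chi\cdot\nu\Delta G/\epsilon^3$, up to a factor $O(\log^2(2\chi))$. When $M\ge\chi^4$, the bounds match up to a constant. Thus the complexity grows linearly with dissimilarity until it reaches one of two ceilings. At the last ceiling, unlimited local computation is worth no more than one subgradient per round. For convex problems the corresponding answer is $\chi\cdot G/\epsilon$ (Theorems 2 and 3).

**Main result for max-type losses.** Suppose that each sample loss is a maximum of $N$ functions with $\nu$-Lipschitz gradients. Theorem 4 gives

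$$O\Big(\frac{\nu\Delta G}{\epsilon^3}\sqrt{\log N\,\log(G/\epsilon)}\Big)$$

rounds. No individual loss or local risk is assumed to be Lipschitz.

**Comparison with prior results.** Table 1 summarizes the weakly convex case.

| Method | Work | Complexity | Invariant |
|---|---|---|---|
| FedProx | Yuan and Li (2022) | $O((\nu\Delta+H^2)^2/\epsilon^4)$ | no |
| Subgradient method | Davis and Drusvyatskiy (2019) | $O(\nu\Delta G^2/\epsilon^4)$ | yes |
| Any first-order method | Li and Pan (2026) | $\Omega(\nu\Delta G^2/\epsilon^4)$ queries | – |
| Any protocol | Theorem 1 | $\widetilde\Omega(\chi\,\nu\Delta G/\epsilon^3)$ | – |
| FedOPP | Theorem 3 | $O(\chi\,\nu\Delta G/\epsilon^3)$ | no |
| FedOPP, max-type losses | Theorem 4 | $\widetilde O(\nu\Delta G/\epsilon^3)$ | yes |

*Table 1: Rounds needed for an $\epsilon$-stationary point. The third row counts oracle queries and does not limit devices that optimize locally. The FedProx bound allows partial participation, whereas our upper bounds use all devices.*

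**Highlight of theoretical contributions:**

- We split a hard chain function among devices so that no device can advance far on its own, while the large local subgradients cancel in the average.
- We show that one adaptive step size per sample removes the price of heterogeneity for max-type losses. The key is a square-function inequality for sums of seminorms.

**Paper organization.** Section 2 states the lower bounds and Section 3 the upper bounds. Section 4 discusses related work and the origins of our tools. Section 5 concludes. Full proofs are in the appendices.

## 2 Limits of Dissimilarity Invariant Convergence

**Notations.** We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. Norms are Euclidean unless marked. A function $f$ is $\nu$-weakly convex if $f+\frac\nu2\|\cdot\|^2$ is convex. Its Moreau envelope is $f_\rho(w)=\min_u\{f(u)+\frac1{2\rho}\|u-w\|^2\}$. We fix $\rho=1/(2\nu)$ and call $w$ *$\epsilon$-stationary* if $\|\nabla\bar R_\rho(w)\|\le\epsilon$. If $u$ is the minimizer in the envelope, then $\nabla f_\rho(w)=(w-u)/\rho\in\partial f(u)$. The notation $\lesssim$ hides absolute constants.

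Throughout, $M\ge2$ and $H\in[G,\infty]$. We consider two classes of problems with finite-valued risks. In both, $\bar R$ is $G$-Lipschitz and $(0,H)$-LGD holds.

- In the *weakly convex class*, each $R^{(m)}$ is $\nu$-weakly convex and $\bar R(0)-\inf\bar R\le\Delta$.
- In the *convex class*, each $R^{(m)}$ is convex and $\bar R$ has a minimizer in the unit ball.

**Definition 2 (Protocol).** Device $m$ knows the entire function $R^{(m)}$. All parties have unlimited computation, memory and shared randomness. In each round, every device simultaneously broadcasts $b$ bits, which may depend on its own risk and on all earlier rounds. After $T$ rounds, the server outputs a point determined by the messages and the randomness.

### 2.1 Results for Weakly Convex Problems

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Assume that $\nu\Delta\le G^2$, that $\epsilon\le c\,\nu\Delta/G$, and that

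$$p\ge C(G/\epsilon)^{16}\log(MbG/\epsilon).\tag{2.1}$$

If a protocol finds an $\epsilon$-stationary point with probability at least $1/2$ on every problem in the weakly convex class, then

$$T\ge c\,\frac{\nu\Delta G}{\epsilon^3}\cdot\frac{\chi}{\log^2(2\chi)}.$$

The logarithmic factor can be omitted when $M\ge\chi^4$. The bound holds even if all local risks are non-negative, are $H$-Lipschitz, and vanish at a common point.

*Proof.* We hide a path in a large tree so that every near-stationary point reveals most of it. Each device knows one of every two consecutive levels of the tree. It maximizes a chain penalty over all paths consistent with what it knows. Along the hidden path, the penalties of all devices telescope to essentially the same function. Elsewhere their slopes are large, but they carry orthogonal sign patterns, and a maximal inequality on trees shows that they cancel in the average. See Appendices B.1–B.3 for the full proof. ∎

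**Remark 1.** Let $H\ge G^2/\epsilon$ and $M\ge(G/\epsilon)^4$. Then Theorem 1 gives $T\gtrsim\nu\Delta G^2/\epsilon^4$. So the subgradient method has the best possible invariant guarantee, up to a constant.

**Remark 2.** The message length enters (2.1) only through a logarithm. For large $p$, the theorem covers messages of any polynomial length, and even of length $e^{\sqrt p}$. It also covers partial participation, which the protocols of Definition 2 can simulate.

### 2.2 Results for Convex Problems

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Assume $\epsilon\le cG$ and (2.1). Suppose that on every problem in the convex class, a protocol outputs $w$ with $\bar R(w)-\min\bar R\le\epsilon$ with probability at least $1/2$. Then

$$T\ge c\,\frac G\epsilon\cdot\frac\chi{\log^2(2\chi)}.$$

The logarithmic factor can be omitted when $M\ge\chi^4$.

*Proof.* We drop the concave term from the previous construction. See Appendix B.4. ∎

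**Remark 3.** Scaman et al. (2018) obtained $O(1/\epsilon)$ rounds when the local risks are Lipschitz. When only the average is Lipschitz they obtained $O(p^{1/4}G/\epsilon)$ rounds, against a lower bound of order $G/\epsilon$. Theorem 2 shows that a factor polynomial in $p$ is unavoidable in that setting, whatever the devices compute. We do not determine its best exponent.

## 3 Convergence with Optimistic Local Updates

Algorithm 1, which we call FedOPP, repeatedly minimizes a convex model of $\bar R$ on a small ball. Devices work at a prediction $\hat x_s$ of the next running average $\bar x_s:=\frac1s\sum_{i=1}^sx_i$.

> **Algorithm 1: FedOPP (Federated Optimistic Proximal Point)**
>
> **Input:** accuracy $\epsilon$, scale $A$, stage length $S$, and a local rule.
>
> **Initialization:** $w=0$, $r=\epsilon/(2\nu)$, $\tau=r/A$, $\alpha=r\epsilon/8$.
>
> **Repeat** the following stage.
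>
> 1. Set $x_0=w$. For $s=1,\dots,S$:
>    - Put $\hat x_s=\frac1s\big(x_{s-1}+\sum_{i=1}^{s-1}x_i\big)$.
>    - Device $m$ computes a vector $y_s^{(m)}$ by the local rule.
>    - The server recovers $\tilde y_s$ within $\epsilon/32$ of $\frac1M\sum_my_s^{(m)}$.
>    - Let $x_s$ be the projection of $x_{s-1}-\tau\tilde y_s$ onto the ball of radius $r$ around $w$.
> 2. Estimate $\bar R(w)-\bar R(\bar x_S)$ within $\alpha/4$.
> 3. If the estimate is below $3\alpha/4$, output $w$. Otherwise set $w=\bar x_S$.

### 3.1 Results for General Losses

The main local rule is a drift-corrected FedProx step. Device $m$ fixes $g_m\in\partial R^{(m)}(w)$ for the stage and computes

$$u=\arg\min_u\Big\{R^{(m)}(u)-\langle g_m,u\rangle+\frac\nu2\|u-w\|^2+\frac s{2\tau}\|u-\hat x_s\|^2\Big\},\qquad y_s^{(m)}=g_m+\frac s\tau(\hat x_s-u).\tag{3.1}$$

When $\chi=G/\epsilon$, it instead returns a subgradient of $R^{(m)}+\frac\nu2\|\cdot-w\|^2$ at $x_{s-1}$.

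**Theorem 3.** Let $\epsilon\le G$. With suitable $A$ and $S$, and with $b=O(p\log(pMG/\epsilon))$, FedOPP finds an $\epsilon$-stationary point of any problem in the weakly convex class in

$$T\lesssim\Big(1+\frac{\nu\Delta}{\epsilon^2}\Big)\frac G\epsilon\,\chi$$

rounds. On the convex class, a single stage with $\nu=0$ and $r=1$ produces an $\epsilon$-minimizer $\bar x_S$ in $O(\chi G/\epsilon)$ rounds.

*Proof.* See Appendix C.1. ∎

**Remark 4.** The terms $H/G$ and $G/\epsilon$ correspond to the familiar smoothing and subgradient rates. The term $\sqrt M$ arises because convex functions can cancel one another only through their affine parts, which (3.1) removes.

### 3.2 Results for Max-type Losses

Now suppose that, for finite data sets $\mathcal D_m$ and some $N\ge3$,

$$R^{(m)}(w)=\frac1{|\mathcal D_m|}\sum_{z\in\mathcal D_m}\max_{k\in[N]}\psi_k(w;z),\qquad\text{each }\nabla\psi_k(\cdot;z)\text{ is }\nu\text{-Lipschitz}.\tag{3.2}$$

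Pieces may be repeated, so this covers hinge, multiclass hinge and absolute losses of smooth models.

The local rule treats each sample separately. Let $\lambda_k$ be the first-order expansion of $\psi_k(\cdot;z)$ at $w$. For a probability vector $q\in\mathbb R^N$, put $\lambda_q=\sum_kq_k\lambda_k$ and $\Omega(q)=\frac12\|q\|_\mu^2$, where $\mu=1+1/\log N$. Starting each stage from $\theta_1=0$, compute

$$\begin{aligned}
q_s&\in\arg\max_q\{s\lambda_q(\hat x_s)-\theta_s\Omega(q)\},\\
\theta_{s+1}&=\theta_s+\max_q\Psi_s(q)-\Psi_s(q_s),\qquad\text{where }\Psi_s(q):=s\lambda_q(\bar x_s)-\theta_s\Omega(q).
\end{aligned}\tag{3.3}$$

The second line is evaluated once $x_s$ is known. The vector $y_s^{(m)}$ is the average of $\nabla\lambda_{q_s}$ over the samples of device $m$.

**Theorem 4.** Assume (3.2), that $\bar R$ is $G$-Lipschitz, and that $\bar R(0)-\inf\bar R\le\Delta$. There is an absolute constant $C$ such that the following holds when $G/\epsilon\ge C\log^2N$. With rule (3.3), suitable $A$ and $S$, and $b=O(p\log(pMG/\epsilon))$, FedOPP finds an $\epsilon$-stationary point in

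$$T\lesssim\Big(1+\frac{\nu\Delta}{\epsilon^2}\Big)\frac G\epsilon\sqrt{\log N\,\log(G/\epsilon)}$$

rounds.

*Proof.* The error due to one sample is controlled by the movement of the iterates, measured in a seminorm belonging to that sample. These seminorms sum to at most $O(G)$ times the Euclidean norm. Lemma 3 then bounds the total error. See Appendix C.2. ∎

**Remark 5.** The risks in Theorem 1 maximize over exponentially many paths. Theorem 4 shows that sums of losses with few smooth pieces cannot produce the same lower bound.

## 4 Additional Related Work

**Non-smooth distributed optimization.** The closest earlier work on our question is Scaman et al. (2018), which distinguishes Lipschitz local risks from a Lipschitz average. For Lipschitz convex local risks, Arjevani and Shamir (2015) proved an $\Omega(1/\epsilon)$ round bound under a structural assumption on the algorithm. They suggested accelerated Moreau smoothing as a matching method, and asked for multi-round lower bounds without that assumption. Woodworth and Srebro (2016) studied proximal oracles, and Palenzuela et al. (2025) reached $O(1/\epsilon)$ rounds with local subgradient steps. Drusvyatskiy and Paquette (2019) obtained $\widetilde O(\epsilon^{-3})$ rates for convex functions of smooth maps. Their bound involves the product of the outer and inner Lipschitz constants. For (3.2), Theorem 4 needs only the Lipschitz constant of the composition.

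**Lower bound techniques.** Our chain descends from Nemirovski and Yudin (1983) and Carmon et al. (2020). Combining block violations through a Euclidean norm is used by Li and Pan (2026) and Kornowski (2026). Lower bounds for parallel oracle queries (Nemirovski, 1994; Bubeck et al., 2019) do not apply to devices that know their whole risks. Lemma 1 is a version of the tree pointer jumping bound of Viola and Wigderson (2009), and we follow their direct-product argument. Lemma 2 adapts Rademacher–Menshov chaining to trees.

**Upper bound techniques.** Acceleration through optimistic online learning follows Rakhlin and Sridharan (2013) and Wang and Abernethy (2018). The drift correction is in the spirit of Shamir et al. (2014) and Karimireddy et al. (2020). The update of $\theta_s$ is that of AdaHedge (de Rooij et al., 2014), in the general form of Orabona and Pál (2018). Lemma 3 belongs to the factorization theory of Nikishin (1970) and Maurey (1974), and we give a direct proof. Lemma 4 uses the modular arithmetic familiar from secure aggregation.

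## 5 Conclusion

In non-smooth FL, local dissimilarity multiplies the optimal number of rounds by $\chi$, up to logarithms. In the worst case it erases the entire benefit of local training. For max-type losses, adapting to each sample avoids this price. Our lower bounds leave open the factor $\log^2(2\chi)$ when $M<\chi^4$, moderate dimensions, and gaps $\Delta>G^2/\nu$.

## References

- N. Alon, L. Babai, A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*.
- Y. Arjevani, O. Shamir (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
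- D. Davis, D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen (2014). Follow the leader if you can, hedge if you must. *JMLR*.
- D. Drusvyatskiy, C. Paquette (2019). Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*
- S. P. Karimireddy et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.
- G. Kornowski (2026). The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
- J. Li, S. Pan (2026). Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
- T. Li et al. (2020). Federated optimization in heterogeneous networks. *MLSys*.
- B. Maurey (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.
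- B. McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- A. Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- E. M. Nikishin (1970). Resonance theorems and superlinear operators. *Russian Math. Surveys*.
- F. Orabona, D. Pál (2018). Scale-free online learning. *Theoret. Comput. Sci.*
- K. Palenzuela, A. Dadras, A. Yurtsever, T. Löfstedt (2025). Provable reduction in communication rounds for non-smooth convex federated learning. arXiv:2503.21627.
- A. Rakhlin, K. Sridharan (2013). Optimization, learning, and games with predictable sequences. *NeurIPS*.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié (2018). Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*.
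- O. Shamir, N. Srebro, T. Zhang (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- E. Viola, A. Wigderson (2009). One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*.
- J.-K. Wang, J. Abernethy (2018). Acceleration through optimistic no-regret dynamics. *NeurIPS*.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- X.-T. Yuan, P. Li (2022). On convergence of FedProx: Local dissimilarity invariant bounds, non-smoothness and beyond. arXiv:2206.05187.

## A Preliminaries

The four lemmas of this section are proved in Appendix D.

Consider a complete $B$-ary tree, and write $v_t$ for the depth-$t$ ancestor of a leaf $v$. Every internal node points to a uniformly random child, independently of the other nodes. The pointers of the nodes at depth $t-1$ form *level $t$*. Following pointers from the root gives the *true leaf* $v^*$.

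In an *$h$-step scheme*, speakers $1,\dots,h$ each write $b'$ bits in turn. Speaker $t$ sees the earlier messages and all pointers outside level $t$. The output is a function of the messages.

**Lemma 1 (Pointer jumping).** An $h$-step scheme, possibly randomized, outputs $v^*_{h+1}$ with probability at most $2(h+1)^2b'/B$.

**Lemma 2 (Maximal inequality on trees).** Let each node $v$ of a finite rooted forest $\mathcal T$ carry a real number $a_v$ and a random variable $\xi_v$. Let $q\in\{2,4\}$. Suppose that every downward path $U$ satisfies $\|\sum_{v\in U}\xi_v\|_{L_q}\le(\sum_{v\in U}a_v^2)^{1/2}$. Then

$$\Big\|\max_U\Big|\sum_{v\in U}\xi_v\Big|\Big\|_{L_2}\le\begin{cases}2\log_2(2|\mathcal T|)\,\|a\|,&q=2,\\ 13\,\|a\|,&q=4.\end{cases}$$

**Lemma 3 (Square functions).** Let $o_j$ be finitely many seminorms on $\mathbb R^p$ with $\sum_jo_j(d)\le G_1\|d\|$ for all $d$. For any $d_1,\dots,d_S$,

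$$\sum_j\Big(\sum_{s=1}^So_j(d_s)^2\Big)^{1/2}\le2G_1\sqrt{\log(eS)}\,\Big(\sum_{s=1}^S\|d_s\|^2\Big)^{1/2}.$$

**Lemma 4 (Averaging).** Suppose that the devices hold arbitrary vectors in $\mathbb R^p$ whose average has norm at most a known number $a$. One round with $O(p\log(2+pMa/\delta))$ bits per device recovers the average within $\delta$.

## B Proofs for Section 2

### B.1 The Hard Instance

Fix a power of two $n\ge2$ and integers $J\ge16$ and $K\ge1$. Put

$$L=nJ,\qquad D=KL,\qquad\epsilon_0=10^{-3}.$$

Divide $[D]$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_{KJ}$ of length $n$.

**Signs.** There will be $M_0\le M$ types of device, and $\mathbb E_m$ denotes the average over types. Choose $n/2$ mean-zero $\pm1$ variables on the uniform space $[M_0]$ in one of two ways.

- (a) Take $M_0=n$ and distinct non-constant columns of the Sylvester–Hadamard matrix. Put $q=2$ and $\Lambda=\log_2(2n)$.
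- (b) Take $M_0=n^2$ and four-wise independent variables (Alon et al., 1986). Explicitly, use $(a,a')\mapsto(-1)^{\operatorname{Tr}(ax+a'x^3)}$ on $\mathbb F_n^2$ for distinct $x\ne0$. Put $q=4$ and $\Lambda=1$.

In every block, assign these variables to the odd indices $t$ as $\sigma_{m,t}$, and set $\sigma_{m,2i}=-\sigma_{m,2i-1}$. For each $t$, exactly half of the types have $\sigma_{m,t}=+1$. Combining each pair of indices and expanding the $q$-th moment gives, for all real $a_t$,

$$\Big(\mathbb E_m\Big|\sum_{t\in\mathcal B_j}a_t\sigma_{m,t}\Big|^q\Big)^{1/q}\le2\Big(\sum_{t\in\mathcal B_j}a_t^2\Big)^{1/2}.\tag{B.1}$$

**Tree.** Take a tree of depth $D$ with $B=8D^2Mb$. Let $\mathcal L_m$ be the set of leaves whose path follows the pointer at every level $t$ with $\sigma_{m,t}=+1$. This set contains $v^*$ and depends only on those levels.

Assign to the nodes fixed unit vectors $u_v\in\mathbb R^{p_0}$ with $|\langle u_v,u_{v'}\rangle|\le\gamma$ for $v\ne v'$. Random sign vectors and Hoeffding's inequality show that $p_0=O(\gamma^{-2}D\log B)$ suffices. We require $\gamma\le1/M_0$, together with (B.4) below.

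A model is a vector $w=(w_t^-,w_t^+)_{t\in[D]}\in\mathbb R^{2Dp_0}$. For a leaf $v$ and $\zeta\in\mathbb R^D$, define

$$e_t(v)=\tfrac1{\sqrt2}(u_{v_{t-1}},u_{v_t}),\qquad\iota_v(\zeta)=L^{-1/2}\big(\zeta_te_t(v)\big)_{t\in[D]}.$$

The map $\iota_v$ is an isometry for the inner product $\langle\zeta,\zeta'\rangle_L=\frac1L\sum_{t=1}^D\zeta_t\zeta'_t$. Write $\iota=\iota_{v^*}$, and let

$$E=\iota([0,1]^D),\qquad E_m=\prod_{t=1}^DL^{-1/2}\operatorname{conv}\big(\{0\}\cup\{e_t(v):v\in\mathcal L_m\}\big).$$

Then $E\subseteq E_m$, and $E_m$ lies in the ball of radius $\sqrt K$.

**Chain penalty.** For $\delta\in\mathbb R^D$, with $I$ ranging over intervals, define

$$V_j(\delta)=\Big[\max_{I\subseteq\mathcal B_j}\sum_{t\in I}\delta_t-\frac1J\Big]_+,\qquad\Phi(\delta)=\Big(J\sum_jV_j(\delta)^2\Big)^{1/2}.$$

The function $\Phi$ is convex. It does not increase when a suffix of $\delta$ is set to zero. Moreover,

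$$|\Phi(\delta)-\Phi(\delta')|\le\Big(J\sum_j\max_{I\subseteq\mathcal B_j}\Big|\sum_{t\in I}(\delta_t-\delta_t')\Big|^2\Big)^{1/2}\le\sqrt L\,\|\delta-\delta'\|.\tag{B.2}$$

With the convention $\zeta_0=1$, put $P(\zeta)=\Phi((\zeta_{t-1}-\zeta_t)_{t\in[D]})$. Thus $P(\zeta)=0$ exactly when $\zeta_s-\zeta_t\le1/J$ for every interval $(s,t]$ contained in a block.

Devices cannot evaluate $P$, because they do not know $v^*$. Instead, for a leaf $v$ set $z_0^\pm=1$ and

$$z_t^-=\sqrt{2L}\,\langle w_t^-,u_{v_{t-1}}\rangle,\qquad z_t^+=\sqrt{2L}\,\langle w_t^+,u_{v_t}\rangle.$$

With $\sigma_{m,0}=1$, define

$$\delta_t^m(w,v)=z_{t-1}^{-\sigma_{m,t-1}}-z_t^{\sigma_{m,t}},\qquad P_m(w)=\max_{v\in\mathcal L_m}\Phi(\delta^m(w,v)),\qquad\bar P=\mathbb E_mP_m.$$

Each $P_m$ is convex and non-negative.

**Local risks.** Let $Q(w)=\max_{\|y\|\le\sqrt K}\{\langle y,w\rangle-\frac12\|y\|^2\}$. This function is $\sqrt K$-Lipschitz and has a $1$-Lipschitz gradient. On the ball of radius $\sqrt K$, it equals $\frac12\|w\|^2$ and its gradient is $w$.

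With $C_0$ the absolute constant of Lemma 6 below, put $\Gamma=C_0\Lambda J\sqrt n+\sqrt K+1$ and

$$f_m=P_m+8\Gamma\operatorname{dist}(\cdot,E_m)-Q+\frac K2,\qquad\bar f=\mathbb E_mf_m.\tag{B.3}$$

We require

$$2\gamma D+28\Gamma\sqrt{K\gamma}\le\epsilon_0.\tag{B.4}$$

Let $k=\lfloor M/M_0\rfloor$. Give each function $\frac M{kM_0}f_m$ to $k$ devices, and give the zero function to the remaining devices. The average risk is $\bar f$. The multiplier is at most $2$, so each local risk is $2$-weakly convex.

### B.2 Properties of the Instance

**Lemma 5.** For $\zeta\in[0,1]^D$ we have $P(\zeta)\le P_m(\iota\zeta)\le P(\zeta)+2\gamma D$. Also $P_m(\iota\mathbf 1)=0$.

*Proof.* The leaf $v^*$ gives $\delta_t^m=\zeta_{t-1}-\zeta_t$, which proves the lower bound.

Any other $v\in\mathcal L_m$ first leaves the true path at a level $k$ with $\sigma_{m,k}=-1$. Then $z_t^\pm=\zeta_t$ for $t<k$, and $z_k^-=\zeta_k$. All remaining $z_t^\pm$ have absolute value at most $\gamma$. Hence $\delta_t^m=\zeta_{t-1}-\zeta_t$ for $t\le k$, and $|\delta_t^m|\le2\gamma$ for $t>k$. The suffix property and (B.2) give the upper bound.

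For $\zeta=\mathbf 1$, every interval sum within a block is at most $2n\gamma\le1/J$. ∎

The next lemma separates the global Lipschitz constant from the local ones.

**Lemma 6.** Each $P_m$ is $2Jn$-Lipschitz. The average $\bar P$ is $C_0\Lambda J\sqrt n$-Lipschitz for an absolute constant $C_0$.

*Proof.* Each $z_t^\pm$ occurs at most once in $\delta^m$. Therefore $\|\delta^m(w,v)-\delta^m(w',v)\|^2\le4L\|w-w'\|^2$, and (B.2) gives the first claim.

For the second claim, fix $w,w'$ and let $y=w-w'$, with $y_0=0$. Let $v^m$ attain the maximum in $P_m(w)$. Define

$$W_{m,j}=\max_{I\subseteq\mathcal B_j}\Big|\sum_{t\in I}\big(\delta_t^m(w,v^m)-\delta_t^m(w',v^m)\big)\Big|,\qquad Y_j^2=\sum_{t=(j-1)n}^{jn}\|y_t\|^2.$$

By (B.2) and Jensen's inequality,

$$\bar P(w)-\bar P(w')\le\Big(J\sum_j\mathbb E_mW_{m,j}^2\Big)^{1/2}.\tag{B.5}$$

For an interval $(s,t]$, regrouping terms gives

$$\sum_{i=s+1}^t\delta_i^m=z_s^{-\sigma_{m,s}}-z_t^{\sigma_{m,t}}+\sum_{s<i<t}\sigma_{m,i}(z_i^--z_i^+).$$

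The two boundary terms contribute at most $2\sqrt{2L}\,Y_j$ to $W_{m,j}$.

To handle the terms $z_i^+$, form the forest of all nodes $v_i^{m'}$ with $i\in\mathcal B_j$ and $m'\in[M_0]$. This forest does not depend on $m$. Give a node $v$ of depth $i$ the number $a_v=\langle y_i^+,u_v\rangle$ and the variable $\xi_v(m)=\frac12\sigma_{m,i}a_v$.

There are at most $M_0$ nodes at each depth, so their Gram matrix has norm at most $1+M_0\gamma\le2$. Hence $\|a\|^2\le2Y_j^2$. By (B.1), Lemma 2 applies, and in case (a) the forest has at most $n^2$ nodes. The sums used by type $m$ run along downward paths of this forest. So the terms $z_i^+$ contribute $O(\Lambda\sqrt L\,Y_j)$ to $(\mathbb E_mW_{m,j}^2)^{1/2}$.

The terms $z_i^-$ are handled identically, using the nodes $v_{i-1}^{m'}$ and the numbers $\langle y_i^-,u_v\rangle$. Since $\sum_jY_j^2\le2\|y\|^2$, the right side of (B.5) is $O(\Lambda\sqrt{JL}\,\|y\|)$. ∎

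**Lemma 7.** For every $w$, we have $\operatorname{dist}(w,E)\le4\,\mathbb E_m\operatorname{dist}(w,E_m)+7\sqrt{K\gamma}$.

*Proof.* Fix $t$. Let $y=\sqrt L\,w_t$, and let $y_m$ be its projection onto $\operatorname{conv}(\{0\}\cup\{e_t(v):v\in\mathcal L_m\})$.

A convex combination representing $y_m$ gives a non-negative coefficient vector $a_m$ over the vectors $(u_v,0)$ with $v$ of depth $t-1$ and $(0,u_v)$ with $v$ of depth $t$. It satisfies $\|a_m\|_1\le\sqrt2$. For two coefficient vectors with this $\ell_1$ bound, their squared distance differs from that of the represented points by at most $8\gamma$.

Put $\bar a=\mathbb E_ma_m$ and $\bar y=\mathbb E_my_m$. Let $a^*$ be the coefficient vector of $e_t(v^*)$, which is a unit vector. An orthonormal basis of its orthogonal complement consists of the coordinates of nodes off the true path, together with the normalized difference of the two true coordinates.

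Each of these functionals $\varphi$ vanishes on $a_m$ for at least half of the types. Indeed, a node that first leaves the true path at level $k$ is excluded whenever $\sigma_{m,k}=1$. The two true coordinates agree whenever $\sigma_{m,t}=1$. It follows that $\varphi(\bar a)^2\le2\,\mathbb E_m\varphi(a_m-\bar a)^2$.

Let $\zeta_t=\langle\bar a,a^*\rangle\in[0,1]$. Summing over $\varphi$ gives

$$\|\bar y-\zeta_te_t(v^*)\|^2\le2\,\mathbb E_m\|a_m-\bar a\|^2+8\gamma\le2\,\mathbb E_m\|y_m-\bar y\|^2+24\gamma.$$

Since $\mathbb E_m\|y-y_m\|^2=\|y-\bar y\|^2+\mathbb E_m\|y_m-\bar y\|^2$, we obtain

$$\|y-\zeta_te_t(v^*)\|^2\le4\,\mathbb E_m\|y-y_m\|^2+48\gamma.$$

Sum over $t$ and divide by $L$. With $d=\operatorname{dist}(w,E)$ and $d_m=\operatorname{dist}(w,E_m)\le d$, this yields $d^2\le4d\,\mathbb E_md_m+48K\gamma$. The claim follows. ∎

Let $\beta(s,t)$ be the number of blocks that meet $(s,t]$, with $\beta(s,t)=0$ for $t\le s$.

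**Lemma 8.** For $\zeta\in[0,1]^D$, put $\hat\zeta_t=\max_{0\le s\le t}\{\zeta_s-\beta(s,t)/J\}$. Then $\zeta\le\hat\zeta\le\mathbf 1$, $P(\hat\zeta)=0$, and $\|\hat\zeta-\zeta\|_L\le P(\zeta)$.

*Proof.* The first claim is immediate. If $(s,t]$ lies in one block, then $\beta(s',t)\le\beta(s',s)+1$ for all $s'\le s$. This gives the second claim.

Write $V_i$ for the block violations of $\zeta$. Suppose that $t\in\mathcal B_j$ and $\hat\zeta_t>\zeta_t$. The maximizing $s$ then has $\beta(s,t)<J$. Splitting $(s,t]$ along the blocks gives $\hat\zeta_t-\zeta_t\le\sum_{j-J<i\le j}V_i$, where $V_i=0$ for $i\le0$. By Cauchy–Schwarz,

$$\|\hat\zeta-\zeta\|_L^2\le\frac nL\,J^2\sum_iV_i^2=P(\zeta)^2.\qquad∎$$

**Lemma 9.** If some $g\in\partial\bar f(x)$ has $\|g\|\le\epsilon_0$, then $x$ is within $3\epsilon_0$ of $\iota([\frac12,1]^D)$.

*Proof.* The function $\bar f+Q$ is convex. So for every $x'\in E$,

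$$\bar P(x')\ge\bar P(x)+8\Gamma\,\mathbb E_m\operatorname{dist}(x,E_m)+\langle\nabla Q(x)+g,\,x'-x\rangle.\tag{B.6}$$

*Step 1: $x$ is close to $E$.* Let $\iota\zeta$ be the projection of $x$ onto $E$, at distance $d$. Taking $x'=\iota\zeta$ in (B.6) and using Lemma 6 gives $8\Gamma\,\mathbb E_m\operatorname{dist}(x,E_m)\le\Gamma d$. By Lemma 7, $d\le14\sqrt{K\gamma}\le\epsilon_0$.

Now drop the distance term in (B.6) and replace $x$ by $\iota\zeta$. This costs at most $2\Gamma d$, because $\|\nabla Q(x)-\iota\zeta\|\le d$ and $E$ has diameter $\sqrt K$. By Lemma 5 and (B.4), every $\zeta'\in[0,1]^D$ satisfies

$$P(\zeta')\ge P(\zeta)+\langle\zeta,\zeta'-\zeta\rangle_L-\epsilon_0\|\zeta'-\zeta\|_L-\epsilon_0.\tag{B.7}$$

*Step 2: the penalty is small.* Take $\zeta'=\hat\zeta$. The inner product in (B.7) is non-negative, so Lemma 8 gives $\|\hat\zeta-\zeta\|_L\le P(\zeta)\le2\epsilon_0$.

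*Step 3: the chain is complete.* Suppose that $\hat\zeta_k\le\frac12$ for some $k$, and take the first such $k$. Define

$$\zeta'_t=\max\big\{\hat\zeta_t,\ [1-\beta(k,t)/J]_+\big\},\qquad h=\zeta'-\hat\zeta,\qquad a=\frac1L\sum_{t\le k}h_t.$$

Both sequences in the maximum have zero penalty, and hence so does $\zeta'$.

We have $0\le h_t\le1$, and $h_t=0$ for $t\ge k+L$. Thus $\|h\|_L^2\le a+1$. For $t\le k$ we have $\hat\zeta_t\ge\frac12-\frac1J\ge\frac14$, so $\langle\hat\zeta,h\rangle_L\ge a/4$.

If $s\ge0$ and $k-L/8\le s\le k$, then $\beta(s,k)\le J/8+2\le J/4$, and therefore $\hat\zeta_s\le\frac34$. Since $\hat\zeta_0=1$, this forces $k>L/8$. At least $L/8$ indices $s\le k$ thus have $h_s\ge\frac14$. Consequently $a\ge\frac1{32}$ and $\|h\|_L\le a+1\le33a$.

Substituting into (B.7) gives

$$0\ge\langle\hat\zeta,h\rangle_L-3\epsilon_0\|h\|_L-2\epsilon_0\ge\frac{0.25-0.099}{32}-0.002>0,$$

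a contradiction. Hence $\hat\zeta\in[\frac12,1]^D$, and $\|x-\iota\hat\zeta\|\le3\epsilon_0$. ∎

**Lemma 10.** Let $1\le t_1<t_2\le D$ with $t_2-t_1\ge L/8$. Put

$$\mathcal A(v)=\{\iota_v(\zeta):\zeta\in[0,1]^D,\ \zeta_t\ge\tfrac12\text{ for all }t\le t_2\}.$$

Suppose that the input of each type-$m$ device depends on the pointers only through $\mathcal L_m$, and that the remaining devices have fixed inputs. If a protocol outputs a point within $0.01$ of $\mathcal A(v^*)$ with probability at least $1/2$, then $T\ge t_1/2$.

*Proof.* Suppose that $v_{t_1}\ne v'_{t_1}$. For $t>t_1$ we have $|\langle e_t(v),e_t(v')\rangle|\le\gamma$. So $\|ae_t(v)-a'e_t(v')\|^2\ge\frac14$ whenever $a,a'\ge\frac12$. The sets $\mathcal A(v)$ and $\mathcal A(v')$ are therefore at distance at least $1/\sqrt{32}>0.02$. On success, the set $\mathcal A(v)$ nearest to the output identifies $v^*_{t_1}$.

Each device is ignorant of level $2i-1$ or of level $2i$. Speakers $2i-1$ and $2i$ can thus write all messages of round $i$ between them, using at most $Mb$ bits each. If $2T<t_1$, we obtain a $(t_1-1)$-step scheme. By Lemma 1 it succeeds with probability at most $2D^2Mb/B=1/4$, a contradiction. ∎

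### B.3 Proof of Theorem 1

**Scaling.** Put

$$G'=\frac{\epsilon_0G}\epsilon,\qquad H'=\frac{\epsilon_0H}\epsilon,\qquad\Delta'=\frac{\epsilon_0^2\nu\Delta}{2\epsilon^2}.$$

The transformation

$$f\longmapsto\frac{2\epsilon^2}{\epsilon_0^2\nu}\,f\Big(\frac{\epsilon_0\nu}{2\epsilon}\,\cdot\Big)$$

takes problems with parameters $(2,G',H',\Delta',\epsilon_0)$ to problems with parameters $(\nu,G,H,\Delta,\epsilon)$. It preserves the definition of stationarity, so we work with the former parameters.

By hypothesis, $\Delta'\le G'^2$. Both $G'$ and $\Delta'/G'$ exceed any prescribed constant once $c$ is small enough.

**Parameters.** Let $\Lambda_*=1$ if $M\ge\chi^4$, and $\Lambda_*=\log_2(2\chi)$ otherwise. Fix a small absolute constant $c_1$ and put $c_2=c_1\epsilon_0/32$. The constant $c$ is chosen last.

Let $n$ be the largest power of two not exceeding $\max\{2,(c_2\chi/\Lambda_*)^2\}$. Use signs (b) if $M\ge\chi^4$ and $n>2$, and signs (a) otherwise. In each case $M_0\le M$ and $\Lambda\le2\Lambda_*$. Set

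$$J=\Big\lfloor\frac{c_1G'}{\Lambda\sqrt n}\Big\rfloor,\qquad K=\lfloor c_1^2\Delta'\rfloor,\qquad\gamma=10^{-10}(\epsilon/G)^4.$$

If $n>2$, then $\Lambda\sqrt n\le2c_2G'/\epsilon_0$, so $J\ge16$. If $n=2$, then $J\ge16$ because $G'$ is large. Similarly $K\ge2$. For small $c_1$,

$$\Gamma\le(C_0+1)c_1G'+1\le G'/36,\qquad L\le c_1G'\sqrt n\le\sqrt2\,c_1H'\le H'/8.$$

Each of $M_0$, $D$ and $\Gamma^2K$ is at most $(G/\epsilon)^4$, so both requirements on $\gamma$ hold. The dimension is $O(D^2\gamma^{-2}\log B)$, which (2.1) accommodates. The risks ignore any additional coordinates.

**Membership in the class.** By Lemma 6, $\bar f$ has Lipschitz constant at most $9\Gamma\le G'$. Each local risk has Lipschitz constant at most $2(2L+9\Gamma)\le H'$.

Since $Q\le K/2+\sqrt K\operatorname{dist}(\cdot,E_m)$, each $f_m$ is non-negative. By Lemma 5, it vanishes at $\iota\mathbf 1$. Finally, $\delta^m(0,v)=(1,0,\dots,0)$, so $\bar f(0)\le\sqrt J+K/2\le\Delta'$.

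**Rounds.** An $\epsilon_0$-stationary point is within $\epsilon_0/4$ of its proximal point, and Lemma 9 applies to that proximal point. Lemma 10 with $t_2=D$ and $t_1=D-L$ then gives

$$T\ge\frac{(K-1)nJ}2\gtrsim\frac{\Delta'G'\sqrt n}\Lambda\gtrsim\frac{\nu\Delta G}{\epsilon^3}\cdot\frac\chi{\Lambda_*^2}.\qquad∎$$

### B.4 Proof of Theorem 2

Choose $G',H',n,J,\gamma$ and the signs as above, and take $K=1$. Replace (B.3) by

$$f_m=P_m+8\Gamma\operatorname{dist}(\cdot,E_m).$$

These functions are convex and non-negative, and they vanish at the unit vector $\iota\mathbf 1$. The same Lipschitz bounds hold. After multiplication by $\epsilon/\epsilon_0$, the problem belongs to the convex class.

Suppose that $\bar f(w)\le\epsilon_0$, and let $\iota\zeta$ be the projection of $w$ onto $E$. Lemma 7 and (B.4) give $\Gamma\|w-\iota\zeta\|\le\epsilon_0$. Lemmas 5 and 6 then give $P(\zeta)\le2\epsilon_0$. By Lemma 8, $w$ is within $3\epsilon_0$ of $\iota\hat\zeta$.

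For $t\le t_2:=n\lfloor J/2\rfloor$, we have $\hat\zeta_t\ge1-\beta(0,t)/J\ge\frac12$. Lemma 10 with $t_1=n\lfloor J/4\rfloor$ yields

$$T\gtrsim nJ\gtrsim\frac G\epsilon\cdot\frac\chi{\Lambda_*^2}.\qquad∎$$

## C Proofs for Section 3

### C.1 Proof of Theorem 3

Within a stage, translate coordinates so that $w=0$. Let $X$ be the ball of radius $r$, and put

$$d_s=x_s-x_{s-1}=s(\bar x_s-\hat x_s),\qquad V^2=\sum_{s=1}^S\|d_s\|^2.$$

All the points $x_s,\bar x_s,\hat x_s$ lie in $X$, and $\nu r\le G/2$.

Each local rule will come with a convex model $\phi$ satisfying

$$|\phi(x)-\bar R(x)|\le\tfrac\nu2\|x\|^2,\tag{C.1}$$

and with affine functions $\ell_s\le\phi$ of slope $\frac1M\sum_my_s^{(m)}$. We will verify that

$$S\phi(\bar x_S)-\sum_{s=1}^S\ell_s(x_s)\le\tau A^2+\frac{V^2}{2\tau}.\tag{C.2}$$

The left side is unchanged if the same affine function is subtracted from $\phi$ and from every $\ell_s$.

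**Lemma 11.** Suppose that (C.2) holds and $S\ge24A/\epsilon$. Then $\phi(\bar x_S)\le\min_X\phi+\alpha$. If these conditions and (C.1) hold in every stage, with $r=\epsilon/(2\nu)$, then Algorithm 1 outputs an $\epsilon$-stationary point within $1+32\nu\Delta/\epsilon^2$ stages.

*Proof.* For $u\in X$, the projection step satisfies

$$2\tau\langle\tilde y_s,x_s-u\rangle\le\|x_{s-1}-u\|^2-\|x_s-u\|^2-\|d_s\|^2.$$

Sum over $s$, use $\ell_s(u)\le\phi(u)$, and add (C.2). Accounting for the error in $\tilde y_s$, we get

$$\phi(\bar x_S)-\phi(u)\le\frac{\tau A^2+r^2/(2\tau)}S+\frac{r\epsilon}{16}=\frac{3Ar}{2S}+\frac{r\epsilon}{16}\le\alpha.$$

Now suppose that $0$ is not $\epsilon$-stationary. The function $\bar R+\nu\|\cdot\|^2$ is $\nu$-strongly convex, and its minimizer has norm greater than $r$. Let $u$ be the point of norm $r$ on the segment from $0$ to that minimizer. Then $u$ minimizes the function on $[0,u]$, so $\bar R(u)\le\bar R(0)-\frac32\nu r^2$. Since $\alpha=\nu r^2/4$, (C.1) gives

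$$\bar R(\bar x_S)\le\bar R(u)+\nu r^2+\alpha\le\bar R(0)-\alpha.$$

Hence the algorithm does not stop at this stage. Every stage at which it does not stop decreases $\bar R$ by at least $\alpha/2=\epsilon^2/(32\nu)$. ∎

**The proximal rule.** Let $\phi=\bar R+\frac\nu2\|\cdot\|^2$ and

$$h_m(x)=R^{(m)}(x)-R^{(m)}(0)-\langle g_m,x\rangle+\tfrac\nu2\|x\|^2.$$

Each $h_m$ is convex and non-negative. The average of the $g_m$ lies in $\partial\bar R(0)$, so

$$\frac1M\sum_mh_m(x)\le2G\|x\|+\tfrac\nu2\|x\|^2.\tag{C.3}$$

Set $A=\min\{3H,10\sqrt M\,G\}$. We claim that for $x\in X$ and $a_m\in\partial h_m(x)$,

$$\frac1M\sum_m\|a_m\|^2\le A^2.\tag{C.4}$$

Definition 1 bounds the root mean square by $2H+\nu r\le3H$. For the other bound, let $\|u\|=r$. Convexity and non-negativity give $|\langle a_m,u\rangle|\le h_m(x+u)+h_m(x-u)$. By (C.3), the average of the right side is at most $10Gr$. Therefore $\|\frac1M\sum_m\pm a_m\|\le10G$ for every choice of signs. Averaging the square over independent signs gives $M^{-2}\sum_m\|a_m\|^2\le100G^2$, which proves (C.4).

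Fix $m$, and let $h_m^*$ be the convex conjugate of $h_m$. Define

$$\Psi_s(a)=s\big(\langle a,\bar x_s\rangle-h_m^*(a)\big)-\tfrac\tau2\|a\|^2,\qquad\Psi_0(a)=-\tfrac\tau2\|a\|^2.$$

By the optimality condition in (3.1), $a_s:=y_s^{(m)}-g_m$ belongs to $\partial h_m(\hat x_s-\tau a_s/s)$. Equivalently, $a_s$ maximizes the $\tau$-strongly concave function $\Psi_s(a)-\langle a,d_s\rangle$. With $\ell_{m,s}(x)=\langle a_s,x\rangle-h_m^*(a_s)\le h_m(x)$, it follows that

$$\max\Psi_s\le\Psi_s(a_s)+\frac{\|d_s\|^2}{2\tau}\le\max\Psi_{s-1}+\ell_{m,s}(x_s)+\frac{\|d_s\|^2}{2\tau}.$$

For $a\in\partial h_m(\bar x_S)$, we have $\Psi_S(a)=Sh_m(\bar x_S)-\frac\tau2\|a\|^2$. Summing over $s$, averaging over $m$ and using (C.4) proves (C.2). Take $S=\lceil24A/\epsilon\rceil$.

Monotonicity of $\partial h_m$ gives $\|a_s\|\le\|a\|$ for all $a\in\partial h_m(\hat x_s)$. By (C.4), the average message thus has norm at most $G+A\le11\sqrt M\,G$.

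**The subgradient rule.** Use the same $\phi$, and let $\ell_s$ be its supporting affine function at $x_{s-1}$. Subgradients of $\phi$ on $X$ have norm at most $2G$, so

$$\phi(x_s)-\ell_s(x_s)\le4G\|d_s\|\le8\tau G^2+\frac{\|d_s\|^2}{2\tau}.$$

By convexity, (C.2) holds with $A=\sqrt{8S}\,G$. The choice $S=\lceil5000G^2/\epsilon^2\rceil$ satisfies $S\ge24A/\epsilon$.

**Conclusion.** In either case $S\lesssim\chi G/\epsilon$, and Lemma 11 gives both round bounds. The average messages are bounded as shown above, and the function difference in step 2 has absolute value at most $Gr$. Lemma 4 gives the message length. ∎

### C.2 Proof of Theorem 4

Keep the notation of Appendix C.1. Put $\kappa=7\sqrt{\log N\,\log(eS)}$ and $A=26\kappa G$. Choose

$$S=\Big\lceil6240\,\frac G\epsilon\sqrt{\log N\,\log(G/\epsilon)}\Big\rceil.$$

If $C$ is large enough, then $eS\le(G/\epsilon)^2$, and so $S\ge24A/\epsilon$. Also $\kappa^2S\lesssim(G/\epsilon)^{7/4}\log^{3/2}(G/\epsilon)$. Hence, for large $C$ and with $r_0:=G/\nu$,

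$$8\kappa r\sqrt S\le r_0.\tag{C.5}$$

**The model.** Index all samples by $j$, and multiply the linearized pieces of each sample by its weight $1/(M|\mathcal D_m|)$. This rescales $\theta_s$ and leaves $q_s$ unchanged. Let $\phi$ be the sum over $j$ of the maxima of these pieces, and let $\ell_s$ be the sum of the mixtures $\lambda_{q_s}$. Then (C.1) holds and $\ell_s\le\phi$.

From the pieces of each sample, subtract one piece that is maximal at $0$. This does not affect (3.3). The pieces become

$$\lambda_{j,k}(x)=\langle a_{j,k},x\rangle-\beta_{j,k},\qquad\beta_{j,k}\ge0,$$

and one of them is identically zero. Put $h_j=\max_k\lambda_{j,k}\ge0$. The subtracted slopes sum to an element of $\partial\bar R(0)$, so

$$\sum_jh_j(x)\le2G\|x\|+\tfrac\nu2\|x\|^2.\tag{C.6}$$

Write $\Theta_j$ for the final value $\theta_{S+1}$ of sample $j$, and put $\Theta=\sum_j\Theta_j$. The estimates below hold for an arbitrary sequence $x_1,\dots,x_S$ in $X$.

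**Step 1: only pieces with small intercepts are used.** Let $\mathcal C$ be the list of the $2S$ points $\hat x_s,\bar x_s$. Define

$$\beta_j=\max_{x\in\mathcal C}h_j(2x)+2\Theta_j,\qquad o_j(d)=\max\{|\langle a_{j,k},d\rangle|:\beta_{j,k}\le\beta_j\}.$$

Each $o_j$ is a seminorm.

On the simplex, the partial derivatives $\|q\|_\mu^{2-\mu}q_k^{\mu-1}$ of $\Omega$ lie in $[0,1]$. Suppose that a maximizer of $s\lambda_q(x)-\theta_s\Omega(q)$, with $x\in\mathcal C$, gives positive weight to piece $k$. Moving weight from this piece to the zero piece cannot increase the objective, so $\lambda_{j,k}(x)\ge-\Theta_j$. Consequently

$$\beta_{j,k}=\lambda_{j,k}(2x)-2\lambda_{j,k}(x)\le\beta_j.$$

**Step 2: the error of one sample.** The function $\Omega$ is $(\mu-1)$-strongly convex for $\|\cdot\|_\mu$, a standard fact for $1<\mu\le2$. Since $\|\cdot\|_1\le e\|\cdot\|_\mu$, it is $1/(8\log N)$-strongly convex for $\|\cdot\|_1$.

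Let $q_s'$ maximize the function $\Psi_s$ of (3.3), and put $\delta_s=\theta_{s+1}-\theta_s\ge0$. Optimality of $q_s$ and Step 1 give

$$\delta_s\le o_j(d_s)\,\|q_s'-q_s\|_1-\frac{\theta_s}{16\log N}\|q_s'-q_s\|_1^2.$$

Thus $\delta_s\le2o_j(d_s)$ and $\theta_s\delta_s\le4\log N\,o_j(d_s)^2$. Summing $\theta_{s+1}^2-\theta_s^2=2\theta_s\delta_s+\delta_s^2$ yields

$$\Theta_j^2\le12\log N\sum_so_j(d_s)^2.\tag{C.7}$$

Since $\theta_s$ is non-decreasing and $\Omega\ge0$, we have $\max\Psi_s\le\max\Psi_{s-1}+\lambda_{q_s}(x_s)+\delta_s$, where $\Psi_0=0$. Since $\Omega\le\frac12$ on the simplex, $\max\Psi_S\ge Sh_j(\bar x_S)-\Theta_j/2$. Summing over $s$ and $j$ gives

$$S\phi(\bar x_S)-\sum_s\ell_s(x_s)\le\tfrac32\Theta.\tag{C.8}$$

**Step 3: the sum of the seminorms.** Let $Z=\sum_{x\in\mathcal C}\pm2x$, with independent uniform signs. By (C.5), $\mathbb E\|Z\|^2\le8Sr^2\le r_0^2$.

Condition on the sign of $x$ being positive. Jensen's inequality and $h_j\ge0$ give $h_j(2x)\le2\,\mathbb Eh_j(Z)$. Together with (C.6), this shows that $\sum_j\beta_j\le6Gr_0+2\Theta$.

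For $\|d\|=r_0$, we have $o_j(d)\le\beta_j+h_j(d)+h_j(-d)$. By (C.6) and homogeneity,

$$\sum_jo_j(d)\le G_1\|d\|\quad\text{for all }d,\qquad G_1:=12G+2\Theta/r_0.$$

**Step 4: closing the estimate.** Lemma 3 and (C.7) give $\Theta\le\kappa G_1V$. Since $V\le2r\sqrt S$, (C.5) gives $\kappa V\le r_0/4$. Hence $\Theta\le12\kappa GV+\Theta/2$, and so

$$\Theta\le24\kappa GV,\qquad G_1\le24G.$$

The right side of (C.8) is therefore at most $36\kappa GV\le\tau A^2+V^2/(2\tau)$. This is (C.2), and Lemma 11 gives the round bound.

By Step 1, the average message has norm at most $G+G_1\le25G$. Lemma 4 gives the message length. ∎

## D Proofs of Preliminary Lemmas

### D.1 Proof of Lemma 1

Fix the randomness of the scheme and all pointers at levels beyond $h+1$. Put

$$s=(h+1)b',\qquad\pi_0=1/B,\qquad\pi_i=2^{b'/s}(\pi_{i-1}+s/B).$$

We prove a stronger statement by induction on $i$. Take any number $k$ of independent trees of depth $i+1$, and one deterministic $i$-step scheme for each tree. Allow speaker $t$ of each scheme to see the pointers of *all* trees outside level $t$. Then the probability $\pi$ that every scheme finds the true leaf of its own tree is at most $\pi_i^k$.

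For $i=0$ the outputs are constant, and the statement is clear.

For $i\ge1$, let $a\in[B]^k$ list the root pointers, and let $Y$ list all other pointers. Draw independent copies $a^1,\dots,a^s$ of $a$. By Jensen's inequality, $\pi^s$ is at most the probability that all schemes succeed on all of the inputs $(a^1,Y),\dots,(a^s,Y)$.

Fix these copies, and let $k'$ be the number of distinct pairs $(j,a_j^l)$. For each distinct pair, retain one run of scheme $j$ on a corresponding input $(a^l,Y)$. This run must find the true leaf of the subtree below child $a_j^l$ of root $j$.

The $k$ first messages depend only on $Y$, so they are common to all copies. Replace them by any fixed strings, and condition on the pointers outside the $k'$ chosen subtrees. The retained runs become $(i-1)$-step schemes for $k'$ independent trees. The induction hypothesis and a union bound over the fixed strings give

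$$\pi^s\le2^{kb'}\,\mathbb E\,\pi_{i-1}^{k'}.$$

Reveal the values $a_j^l$ one at a time. A new pair contributes a factor $\pi_{i-1}$. A repeated pair contributes a factor $1$ and has conditional probability at most $s/B$. The expectation is thus at most $(\pi_{i-1}+s/B)^{sk}$, which completes the induction.

Finally, $\pi_h\le2^{hb'/s}(1+hs)/B\le2(h+1)^2b'/B$. ∎

### D.2 Proof of Lemma 2

Give node $v$ weight $1$ if $q=2$, and weight $a_v^2$ if $q=4$. The components of generation $0$ are the trees of the forest.

In each component choose a centroid, that is, a node whose deletion leaves parts of at most half the component's weight. Call the path from the component's root to this centroid its *segment*. Delete the centroid to obtain the components of the next generation, and repeat until no nodes remain.

A downward path from the root of a component has one of two forms. If it avoids the centroid, it is a root path of a component of the next generation. Otherwise it consists of the segment followed by such a path, possibly empty. So every root path of the forest is a disjoint union of at most one segment from each generation. Every downward path is a difference of two root paths, one of which may be empty.

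Let $Z_g$ be the maximum of $|\sum_{v\in U}\xi_v|$ over the segments $U$ of generation $g$. The maximum in the lemma is at most $2\sum_gZ_g$. The segments of one generation are disjoint, and

$$\mathbb EZ_g^q\le\sum_U\Big(\sum_{v\in U}a_v^2\Big)^{q/2}.$$

For $q=2$, this is at most $\|a\|^2$, and there are at most $\log_2(2|\mathcal T|)$ generations. For $q=4$, it is at most $2^{-g}\|a\|^4$, and $2\sum_{g\ge0}2^{-g/4}<13$. ∎

### D.3 Proof of Lemma 3

Normalize so that $\sum_s\|d_s\|^2=1$. Let $\eta_s$ be independent standard exponential variables, and put $Z=\sum_s\pm\,\eta_s^{-1/2}d_s$ with independent uniform signs.

Conditioning on one sign and applying Jensen's inequality gives

$$\mathbb E_\pm\,o_j(Z)\ge\max_s\eta_s^{-1/2}o_j(d_s).$$

The variable $\min_s\eta_s/o_j(d_s)^2$ is exponential with rate $\sum_so_j(d_s)^2$. So the expectation of the maximum above is $\sqrt\pi\,(\sum_so_j(d_s)^2)^{1/2}$. Summing over $j$ yields

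$$\sqrt\pi\sum_j\Big(\sum_so_j(d_s)^2\Big)^{1/2}\le G_1\mathbb E\|Z\|\le G_1\,\mathbb E\Big(\sum_s\frac{\|d_s\|^2}{\eta_s}\Big)^{1/2}.$$

Split the last sum according to whether $\eta_s\ge1/S$. We have

$$\mathbb E\big[\eta_s^{-1}\mathbf 1_{\eta_s\ge1/S}\big]\le\log(eS),\qquad\mathbb E\big[\eta_s^{-1/2}\mathbf 1_{\eta_s<1/S}\big]\le2/\sqrt S.$$

By Jensen's inequality, the first part contributes at most $\sqrt{\log(eS)}$. By subadditivity of the square root, the second contributes at most $\frac2{\sqrt S}\sum_s\|d_s\|\le2$. The claim follows because $3/\sqrt\pi<2$. ∎

### D.4 Proof of Lemma 4

Each device rounds each coordinate to the nearest integer multiple of $\delta/\sqrt p$. This changes the average by at most $\delta$.

In each coordinate, the sum of the resulting integers has absolute value at most $W=\lceil M(a\sqrt p/\delta+1)\rceil$. The devices send their integers modulo $2W+1$. These residues determine each sum exactly. ∎
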